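# Convex Penalised Likelihood Needs No Extra Samples for Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-penalised likelihood estimator of a Gaussian graph is known to be inconsistent for some graphs. We show that neither the likelihood nor convexity is responsible. Take any graph estimator based on $n$ observations of $p$ variables, and any $\varepsilon>0$. There is a non-random penalty, with a convex objective function, whose probability of missing the true graph exceeds that of the given estimator by at most $\varepsilon$, simultaneously for all concentration matrices of maximal degree less than $n$. If the eigenvalues are confined to a fixed compact subinterval of $(0,\infty)$, the penalty itself can be taken convex. As a consequence, one convex objective recovers with probability $1-\delta$ every graph of degree $d$ whose non-zero partial correlations have modulus at least $\kappa$, once $n\ge Cd\log(p/\delta)/\kappa^2$. No irrepresentability or eigenvalue condition is needed for this. The penalties depend on $n$ and $p$ and come from a fixed point argument; we do not claim that they can be evaluated efficiently.

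## 1 Introduction

Suppose that the rows of the $n\times p$ data matrix $X$ are independent with distribution $\mathcal N(0,\Sigma)$. Write $K=\Sigma^{-1}$ and $S=X^TX/n$. For a symmetric matrix $M$, let $E(M)$ be the set of pairs $\{a,b\}$ of distinct nodes in $\Gamma=\{1,\ldots,p\}$ with $M_{ab}\neq0$. The aim is to recover the graph $E(K)$.

Up to a constant, twice the log-likelihood is $\ell_n(M)=n\{\log|M|-\operatorname{tr}(SM)\}$. A penalised likelihood estimator has the form

$$\arg\min_{M\succ0}\ \{-\ell_n(M)+nJ(M)\},\tag{1.1}$$

and its graph is read off from its exact zeros. The penalty $J$ does not depend on the data. It may take the value $+\infty$, so constraints are allowed.

The usual choice of $J$ is a multiple of the ℓ₁-norm of the off-diagonal entries (Yuan and Lin, 2007). Meinshausen (2008) gave a graph on four nodes for which this choice is inconsistent, and Heinävaara et al. (2016) found further failures. Ravikumar et al. (2011) proved consistency under an irrepresentability condition, with a sample size of order $d^2\log p$ for maximal degree $d$. Loh and Wainwright (2017) removed that condition by using non-convex penalties together with a bound on the spectral norm. Their sample size is again of order $d^2\log p$, with constants that depend on $K$.

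The strongest guarantees have been obtained by giving up the form (1.1). Examples are neighbourhood selection (Meinshausen and Bühlmann, 2006), CLIME (Cai et al., 2011) and the combinatorial search of Misra et al. (2020); see also Kelner et al. (2020). The search needs only

$$n\ \gtrsim\ d\log p/\kappa^2\tag{1.2}$$

observations, where $\kappa$ is the smallest modulus of a non-zero partial correlation, and it makes no assumption on the spectrum. We know of no published guarantee of this kind for an estimator of the form (1.1), convex or not. This raises the question of how much is lost by minimising a single convex penalised likelihood.

For exact recovery of the graph, the loss can be made arbitrarily small. Theorem 1 shows that every graph estimator is matched within any $\varepsilon>0$ by an estimator (1.1) with convex objective. The comparison holds at the same sample size and at each $K$ of degree less than $n$. On any fixed compact range of eigenvalues it holds with a convex penalty $J$. The estimate then has to be divided by a known constant, which changes neither its graph nor its partial correlations.

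Theorem 2 deduces the sample size (1.2), without knowledge of $d$ or $\kappa$, together with a scale-free error bound for every column of $K$. Theorem 3 shows that, for bounded eigenvalues and edge strengths bounded below, a convex penalty does strictly better at every $K$ than neighbourhood selection with a fixed penalty parameter.

The proofs draw on three older ideas. Comparing an arbitrary procedure with Bayes procedures goes back to Wald (1950), and convexity enters the complete class theorems of Birnbaum (1955) and Matthes and Truax (1967) for tests. Gribonval (2011) observed that a posterior mean is a penalised estimator; Gribonval and Nikolova (2020) give the underlying convex duality. Finally, we use the equilibrium lemma of Gale (1955) and Nikaido (1956).

A posterior mean has in general no exact zeros. The observation made here is that the posterior mean *within the most probable graph* is also a penalised likelihood estimator. The equilibrium lemma then supplies one prior for which it both selects and estimates well at every $K$.

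## 2 Convex Graph Estimators

Throughout, $\mathcal K$ is a non-empty set of positive definite matrices with at least one of the following properties.

(A) For some $B\ge1$, all eigenvalues of all $K\in\mathcal K$ lie in $[1/B,B]$.

(B) Every $K\in\mathcal K$ has maximal degree less than $n$.

If $n\ge p$, the set of all positive definite matrices satisfies (B). We write $\|\cdot\|$ for the Euclidean and the spectral norm. "Almost every" refers to Lebesgue measure on data matrices, which is equivalent to each of the laws $P_K$ of $X$.

By a *prior* $w$ we mean a finite or infinite sequence of distinct matrices $K_j\in\mathcal K$, with weights $w_j>0$ of finite sum. We require that each compact subset of the positive definite cone contains only finitely many $K_j$. For symmetric $A$, and for each graph $G$ that occurs among the $E(K_j)$, put

$$g_K(A)=|K|^{n/2}e^{-n\operatorname{tr}(AK)/2},\qquad q_G(A)=\sum_{j:E(K_j)=G}w_j\,g_{K_j}(A).$$

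Where the series converge, put

$$m_G(A)=\frac1{q_G(A)}\sum_{j:E(K_j)=G}w_j\,g_{K_j}(A)\,K_j .$$

The density of $P_K$ is $(2\pi)^{-np/2}g_K(S)$. Hence $q_G(S)$ is proportional to the posterior probability of $G$, and $m_G(S)$ is the posterior mean of $K$ given $G$. Define

$$\Psi(A)=\frac2n\max_G\log q_G(A),\qquad F(M)=\sup_A\{-\operatorname{tr}(AM)-\Psi(A)\},\tag{2.3}$$

where the supremum is over all symmetric matrices. Each $\log q_G$ is convex by Hölder's inequality, so $\Psi$ is convex. The function $F$ is convex and lower semicontinuous.

We consider two estimators of the form (1.1):

$$\hat K=\arg\min_{M\succ0}\ \{\operatorname{tr}(SM)+F(M)\},\tag{2.4}$$

$$\hat K_t=\arg\min_{M\succ0}\ \{\operatorname{tr}(SM)-\log|M|+tF(M/t)\},\qquad t>0.\tag{2.5}$$

The first has penalty $F(M)+\log|M|$ and a convex objective. The second has the convex penalty $tF(M/t)$. If a minimiser fails to exist, we count this as an error.

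**Form of the solutions.**

**Proposition 1** *Fix a prior. The following holds for almost every $X$.*

*(a) The maximiser $\hat G$ of $q_G(S)$ is unique. The unique solution of (2.4) is $\hat K=m_{\hat G}(S)$, and $E(\hat K)=\hat G$.*

*(b) For all sufficiently large $t$, (2.5) has a unique solution and $E(\hat K_t)=\hat G$. Moreover $\hat K_t/t\to\hat K$ as $t\to\infty$.*

*Proof.* We first show that for almost every $X$ there is a closed ball $U$ around $S$ such that

$$\sup_{A\in U}\,(1+\|K_j\|)\,g_{K_j}(A)\to0\qquad(j\to\infty).\tag{2.6}$$

There is nothing to prove for a finite sequence, so assume (B). Almost surely, any $\min(n,p)$ columns of $X$ are linearly independent. Let $M\succeq0$ have degree less than $n$ and satisfy $\operatorname{tr}(SM)=0$. Then $XM=0$. Each column of $M$ has at most $\min(n,p)$ non-zero entries, so $M=0$.

The positive semidefinite matrices of trace one and degree less than $n$ form a compact set. Hence there are $c>0$ and $U$ with $\operatorname{tr}(AK)\ge c\operatorname{tr}K$ for all $A\in U$ and $K\in\mathcal K$. The left side of (2.6) is at most

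$$(1+\operatorname{tr}K_j)\,|K_j|^{n/2}\,e^{-nc\operatorname{tr}K_j/2}.$$

This tends to zero because $K_j$ leaves every compact subset of the cone. It follows from (2.6) that $q_G$ is continuously differentiable near $S$, with

$$\nabla\{(2/n)\log q_G\}=-m_G .$$

Next, let $c_j$ be real numbers, not all zero, with $|c_j|\le1+\|K_j\|$. We claim that

$$\sum_jc_jw_j\,g_{K_j}(S)\neq0\quad\text{for almost every }X.\tag{2.7}$$

For $i\ne j$, $\operatorname{tr}\{S(K_i-K_j)\}$ is a non-zero polynomial in $X$. So the numbers $\operatorname{tr}(SK_j)$ are almost surely distinct. Replace $X$ by $\sqrt\tau X$. As a function of $\tau>0$, the sum in (2.7) becomes the Laplace transform of a non-zero discrete signed measure. It converges absolutely for every $\tau>0$, since rescaling preserves the independence of columns used above. It is therefore analytic and not identically zero, and its zeros are isolated. Integration in polar coordinates gives (2.7).

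The choice $c_j=1\{E(K_j)=G\}-1\{E(K_j)=H\}$ excludes ties between two graphs. The choice $c_j=(K_j)_{ab}1\{E(K_j)=G\}$, with $\{a,b\}\in G$, shows that $E(m_G(S))=G$. Write $m=m_{\hat G}$. After shrinking $U$, we have for all $A\in U$

$$\nabla\Psi(A)=-m(A),\qquad m(A)\succ0,\qquad E(m(A))=\hat G .$$

By (2.3), $\operatorname{tr}(AM)+F(M)\ge-\Psi(A)$, with equality exactly when $-M$ is a subgradient of $\Psi$ at $A$. Thus, for $A\in U$, the unique minimiser of $\operatorname{tr}(AM)+F(M)$ is $m(A)$. Taking $A=S$ proves (a).

For large $t$, the continuous map $A\mapsto S-m(A)^{-1}/t$ sends $U$ into itself. By Brouwer's theorem it has a fixed point $A_t$, and $A_t\to S$. Put $M_t=m(A_t)$. This matrix is the unique minimiser of each of the functions

$$\operatorname{tr}(A_tM)+F(M)\qquad\text{and}\qquad t^{-1}\{\operatorname{tr}(M_t^{-1}M)-\log|M|\}.$$

It is therefore the unique minimiser of their sum, $\operatorname{tr}(SM)+F(M)-t^{-1}\log|M|$. Substituting $tM$ for $M$ in (2.5) shows that $\hat K_t=tM_t$, and (b) follows. □

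## 3 Optimality

Let $\tilde E$ be an arbitrary graph estimator, possibly randomised. We compare $\hat K$ with it, and control the error in the entries at the same time.

A *discrepancy* is a function $D(X,G,M)$ with values in $[0,\infty)$, measurable in $X$ and convex in the symmetric matrix $M$. An example is the distance from $M$ to an estimator that is told the graph $G$. For graph recovery alone, take $D=0$. Define the loss

$$L(X,G,M)=\begin{cases}\min\{1,D(X,G,M)\}&\text{if }E(M)=G,\\ 1&\text{otherwise.}\end{cases}$$

For a prior $w$, let

$$R(K,w)=\mathbb E_KL(X,E(K),\hat K),\qquad R_t(K,w)=\mathbb E_KL(X,E(K),\hat K_t/t).$$

The benchmark is

$$Q(K)=P_K\{\tilde E\neq E(K)\}+\mathbb E_KD(X,E(K),K).\tag{3.8}$$

In (3.8) the discrepancy is evaluated at the true matrix.

**The average case.**

On average over its own prior, $\hat K$ meets the benchmark.

**Lemma 1** *For every prior,*

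$$\sum_jw_jR(K_j,w)\le\sum_jw_jQ(K_j).\tag{3.9}$$

*Proof.* Normalise the weights, which does not change $\hat K$. Draw $K$ from the prior and $X$ from $P_K$, and put $G=E(K)$. By Proposition 1,

$$L(X,G,\hat K)\le1\{\hat G\ne G\}+D(X,G,m_G(S)).$$

Since $\hat G$ maximises the posterior probability, $P(\hat G\neq G)\le P(\tilde E\neq G)$. Since $m_G(S)$ is the mean of the conditional law of $K$ given $(X,G)$, Jensen's inequality gives $\mathbb E D(X,G,m_G(S))\le\mathbb E D(X,G,K)$. □

**Individual distributions.**

For a suitable prior, the same comparison holds at every $K$.

**Theorem 1** *Let $\mathcal K$ satisfy (A) or (B). Let $\tilde E$ be any graph estimator, $D$ any discrepancy, and $\varepsilon>0$. There is a non-random convex function $F$ with the following properties.*

*(a) For every $K\in\mathcal K$, with $E=E(K)$, the estimator (2.4) satisfies*

$$P_K\{E(\hat K)\neq E\ \text{ or }\ D(X,E,\hat K)\ge1\}\ \le\ P_K(\tilde E\neq E)+\mathbb E_KD(X,E,K)+\varepsilon.$$

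*(b) For every $B\geq1$ there is $t_0$ such that, for all $t\ge t_0$, the same inequality holds with $\hat K_t/t$ in place of $\hat K$, for every $K\in\mathcal K$ with eigenvalues in $[1/B,B]$.*

With $D=0$, part (a) reads

$$P_K\{E(\hat K)\neq E(K)\}\le P_K\{\tilde E\neq E(K)\}+\varepsilon\qquad\text{for all }K\in\mathcal K.$$

In particular, under (A), the infimum over convex penalties of the worst-case error probability equals the minimax error probability, for every $n$ and $p$. Under (B), the same is true of penalties with a convex objective.

*Proof.* The probabilities in (a) and (b) are at most $R(K,w)$ and $R_t(K,w)$. The claim thus follows from Lemma 1 and the next lemma. □

**Lemma 2** *Let $Q:\mathcal K\to[0,\infty]$ be any function that satisfies (3.9) for every prior, and let $\varepsilon>0$. There is a prior $w$ with $R(K,w)\le Q(K)+\varepsilon/2$ for all $K\in\mathcal K$. For each $B$ and all sufficiently large $t$, it also satisfies $R_t(K,w)\le Q(K)+\varepsilon$ for all $K\in\mathcal K$ with eigenvalues in $[1/B,B]$.*

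*Proof.* Put $\eta=\varepsilon/6$. The loss is at most one, so we may discard all $K$ with $Q(K)\ge1$. If nothing remains, any prior will do.

*Choice of the support.* The map $K\mapsto P_K$ is continuous in total variation. Exhaust the cone by the compact sets on which all eigenvalues lie in $[1/i,i]$, $i=1,2,\ldots$, and cut each successive difference into finitely many cells of total variation diameter at most $\eta$. Split the cells further according to the graph. In each cell that meets $\mathcal K$, choose $K_j\in\mathcal K$ whose value $Q(K_j)$ is within $\eta$ of the infimum over that part of $\mathcal K$.

Every compact set contains only finitely many $K_j$. The loss depends on $K$ only through its graph. So if $K\in\mathcal K$ lies in the cell of $K_j$, then for all weights

$$R(K,w)-Q(K)\le R(K_j,w)-Q(K_j)+2\eta.\tag{3.10}$$

*Continuity in the weights.* Suppose that positive weights $w^{(k)}$ have bounded sums and converge coordinatewise to positive weights $w$. By (2.6), for almost every $X$, the tails of the series defining $q_G(S)$ and $q_G(S)m_G(S)$ are small uniformly in $k$. Both quantities therefore converge as $k\to\infty$.

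By Proposition 1, the selected graph is eventually the one selected under $w$, and the estimates converge. A finite convex function is continuous, so the losses converge as well. Bounded convergence gives

$$R(K,w^{(k)})\to R(K,w).\tag{3.11}$$

*Choice of the weights.* Fix $\nu_j>0$ with $\sum_j\nu_j=\eta$. For a probability vector $\pi$ on the first $N$ indices, extended by zero, define

$$\phi_j(\pi)=R(K_j,\nu+\pi)-Q(K_j)-\eta,\qquad j\le N.$$

These functions are continuous by (3.11). Applying (3.9) to $\nu+\pi$, and using $Q(K_j)<1$, we get

$$\sum_{j\le N}\pi_j\phi_j(\pi)\le\sum_j\nu_j\{Q(K_j)-R(K_j,\nu+\pi)\}-\eta\le0.\tag{3.12}$$

We now use the Gale–Nikaido argument. By Brouwer's theorem, the map

$$\pi\mapsto\frac{\pi+\phi^+(\pi)}{1+\sum_{j\le N}\phi_j^+(\pi)}$$

has a fixed point $\pi^N$ in the simplex. At this point $\phi_j^+=s\pi_j^N$, where $s=\sum_j\phi_j^+$. If $s>0$, then $\sum_j\pi^N_j\phi_j=s\sum_j(\pi^N_j)^2>0$, contrary to (3.12). Hence $s=0$, that is,

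$$R(K_j,\nu+\pi^N)\le Q(K_j)+\eta\qquad\text{for all }j\le N.$$

If the support is finite, let $N$ be its size and put $w=\nu+\pi^N$. Otherwise, pass to a subsequence along which $\pi^N$ converges coordinatewise to some $\pi$, and put $w=\nu+\pi$. Mass may be lost in this limit, but the weights $w_j$ are positive and (3.11) still applies. In both cases $R(K_j,w)\le Q(K_j)+\eta$ for all $j$. The first claim follows from (3.10).

By Proposition 1(b),

$$\max_G|L(X,G,\hat K_t/t)-L(X,G,\hat K)|\to0\quad\text{for almost every }X.$$

The densities of all $P_K$ with eigenvalues in $[1/B,B]$ have a common integrable majorant. Hence $R_t(K,w)\to R(K,w)$ uniformly over these $K$, which proves the second claim. □

**Large graphs.**

Theorem 1 turns any guarantee for exact graph recovery into a guarantee for penalised likelihood. Because the comparison holds at each $K$ separately, adaptivity is inherited too. Write $K_a$ for column $a$ of $K$.

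**Theorem 2** *Let $p\ge2$, $n\ge1$ and $0<\delta\le1/2$, and put $\Lambda=\log(p/\delta)$ and $C=30000$. There is a convex function $F$, depending only on $n$, $p$ and $\delta$, with the following property. Let $K$ be any concentration matrix, and suppose that for some integer $d\ge1$ and some $0<\kappa\le1$ its maximal degree is at most $d$, that $|K_{ab}|\ge\kappa\sqrt{K_{aa}K_{bb}}$ on all edges, and that*

$$n\ge C\,d\Lambda/\kappa^2.\tag{3.13}$$

*Then, with probability at least $1-\delta$, the estimator (2.4) satisfies $E(\hat K)=E(K)$ and*

$$(\hat K_a-K_a)^T\Sigma(\hat K_a-K_a)\le C\,K_{aa}\,\frac{d+\Lambda}n\qquad\text{for all }a\in\Gamma.\tag{3.14}$$

*For each $B$ there is $t$ such that the same holds for $\hat K_t/t$, whose penalty is convex, at all such $K$ with eigenvalues in $[1/B,B]$. Neither (3.13) nor (3.14) depends on $B$.*

Since $y_b^2\le K_{bb}\,y^T\Sigma y$ for every vector $y$, (3.14) gives $|\hat K_{ab}-K_{ab}|^2\le CK_{aa}K_{bb}(d+\Lambda)/n$. For fixed $d$ and $\delta$, the order $\log p/\kappa^2$ in (3.13) is that of the lower bound of Wang et al. (2010).

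*Proof.* We apply Theorem 1 to the set of all $K$ of degree less than $n$, with $\varepsilon=\delta/4$. It remains to choose $\tilde E$ and $D$.

For $V\subseteq\Gamma$, let $W_V=\Sigma_{VV}^{-1/2}S_{VV}\Sigma_{VV}^{-1/2}$. For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Consequently

$$P(\|W_V-I\|>3s)\le2e^{-u^2/2}\qquad\text{if }\ (\sqrt{|V|}+u)/\sqrt n\le s\le1.\tag{3.15}$$

*The graph estimator.* We use the support test of Misra et al. (2020), with thresholds modified so that $d$ and $\kappa$ need not be known. Put $\eta_k=12\sqrt{k\Lambda/n}$, and call a non-empty set $V$ small if $\eta_{|V|}\le1/2$. Apply (3.15) with $u^2=8|V|\Lambda$. The event

$$\|W_V-I\|\le\eta_{|V|}\quad\text{for all small }V\tag{3.16}$$

fails with probability at most $\sum_{k\ge1}2p^k(\delta/p)^{4k}\le\delta/4$.

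For $V$ small, let $\rho^V_{ab}$ be the $(a,b)$ entry of $\Sigma_{VV}^{-1}$ after scaling that matrix to unit diagonal. Define $\hat\rho^V_{ab}$ in the same way from $S_{VV}^{-1}$. Then $\rho^V_{ab}$ is the inner product of the unit vectors in the directions $\Sigma_{VV}^{-1/2}e_a$ and $\Sigma_{VV}^{-1/2}e_b$. We obtain $\hat\rho^V_{ab}$ by applying $W_V^{-1/2}$ to both vectors and normalising again. Under (3.16), $\|W_V^{-1/2}-I\|\le\eta_{|V|}$, so each unit vector moves by at most $2\eta_{|V|}$. Thus

$$|\hat\rho^V_{ab}-\rho^V_{ab}|\le4\eta_{|V|}.$$

Call a set $N\ni a$ accepted for node $a$ if $|\hat\rho^V_{ab}|\le4\eta_{|V|}$ for every small $V\supseteq N$ and every $b\in V\setminus N$. The set $\Gamma$ is always accepted. Let $\hat N_a$ be an accepted set of least size, and let $\tilde E$ join each $a$ to the other elements of $\hat N_a$.

Let $N_a$ consist of $a$ and its true neighbours. If $V\supseteq N_a$, the Schur complement formula shows that row $a$ of $\Sigma_{VV}^{-1}$ equals row $a$ of $K_{VV}$, and that no diagonal entry of $\Sigma_{VV}^{-1}$ exceeds that of $K_{VV}$. Hence $\rho_{ab}^V=0$ for $b\in V\setminus N_a$, while $|\rho^V_{ab}|\ge\kappa$ for $b\in N_a\setminus\{a\}$.

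Under (3.16), $N_a$ is therefore accepted, and $|\hat N_a|\le|N_a|$. If $\hat N_a\neq N_a$, choose $b\in N_a\setminus\hat N_a$ and put $V=N_a\cup\hat N_a$. Then $|V|\le3d$, and $\eta_{3d}<\kappa/8$ by (3.13). So $V$ is small and

$$|\hat\rho^V_{ab}|\ge\kappa-4\eta_{|V|}>4\eta_{|V|}.$$

This contradicts the acceptance of $\hat N_a$. We conclude that $P_K\{\tilde E\neq E(K)\}\le\delta/4$.

*The discrepancy.* Let $G$ have maximal degree $k-1<n$, and put $\theta=12\sqrt{(k+\Lambda)/n}$. For a node $a$, let $N$ consist of $a$ and its neighbours in $G$. The matrix $S_{NN}$ is almost surely invertible. Define

$$r_a(M)=\frac{\|S_{NN}^{1/2}(M_{Na}-S_{NN}^{-1}e_a)\|}{\|S_{NN}^{-1/2}e_a\|},\qquad D(X,G,M)=\Big(\max_a\frac{r_a(M)}\theta-1\Big)^+.$$

This is convex in $M$ and does not involve the unknown $K$.

Now let $G=E(K)$. Then $\theta\le\eta_{3d}<1/8$. With $z=\Sigma_{NN}^{-1/2}e_a$, we have $\|z\|^2=K_{aa}$ and $K_{Na}=\Sigma_{NN}^{-1/2}z$. Therefore

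$$r_a(K)=\frac{\|(W_N-I)W_N^{-1/2}z\|}{\|W_N^{-1/2}z\|}\le\|W_N-I\|.$$

By (3.15) with $u^2=12\Lambda$, we have $P(\|W_N-I\|>\theta)\le2(\delta/p)^6$. Bounding the spectral norm by the Frobenius norm gives $\mathbb E\|W_N-I\|^2\le k(k+1)/n$. Summing over nodes and using the Cauchy–Schwarz inequality,

$$\mathbb E_KD(X,G,K)\le\frac p\theta\Big\{\frac{k(k+1)}n\cdot2\Big(\frac\delta p\Big)^6\Big\}^{1/2}\le\frac\delta4 .$$

By Theorem 1, with probability at least $1-3\delta/4$, we have $E(\hat K)=G$ and $r_a(\hat K)<2\theta$ for all $a$. Outside a further event of probability at most $2p(\delta/p)^6\le\delta/4$, we also have $\|W_N-I\|\le\theta$ for all $a$. On the remaining event, $\hat K_a-K_a$ vanishes outside $N$, and the triangle inequality gives

$$\|W_N^{1/2}\Sigma_{NN}^{1/2}(\hat K_{Na}-K_{Na})\|\le3\theta\,\|W_N^{-1/2}z\|.$$

Hence

$$\|\Sigma_{NN}^{1/2}(\hat K_{Na}-K_{Na})\|\le\frac{3\theta}{1-\theta}\sqrt{K_{aa}}\le4\theta\sqrt{K_{aa}},$$

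which implies (3.14). The statement about $\hat K_t/t$ follows in the same way from Theorem 1(b). □

**Strict improvement.**

The inconsistency of the ℓ₁-penalised likelihood is a common reason to prefer nodewise regressions. With another convex penalty, the order of the two approaches is reversed.

Neighbourhood selection with parameter $\lambda>0$ computes, for each node $a$, a minimiser of

$$\tfrac12\beta^TS\beta-S_a^T\beta+\lambda\|\beta\|_1\qquad\text{subject to }\beta_a=0.$$

Node $a$ selects $b$ if $\beta_b\ne0$. An edge is reported if both of its ends select each other (the AND rule), or if at least one selects the other (the OR rule).

**Theorem 3** *Let $n,p\ge3$, $B\ge1$ and $\kappa>0$. Let $\mathcal K$ consist of the matrices with eigenvalues in $[1/B,B]$ whose non-zero partial correlations have modulus at least $\kappa$. Let $\tilde E$ be neighbourhood selection with a fixed $\lambda>0$ and either rule. There are $\gamma>0$ and an estimator (2.5) such that*

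$$P_K\{E(\hat K_t)\neq E(K)\}\le P_K\{\tilde E\neq E(K)\}-\gamma\qquad\text{for all }K\in\mathcal K.$$

*Proof.* The set $\mathcal K$ is compact, and $E(K)$ is locally constant on it. For a Borel probability measure $\mu$ on $\mathcal K$ and any graph $G$, put $q_G(S)=\int_{E(K)=G}g_K(S)\,\mu(dK)$. The average error probability of $\tilde E$ exceeds that of the most probable graph by

$$\Delta(\mu)=(2\pi)^{-np/2}\int\{\max_Gq_G(S)-q_{\tilde E}(S)\}\,dX .$$

By dominated convergence, $\Delta$ is weakly continuous. We show below that it never vanishes, so that it has a minimum $2\gamma>0$. Then (3.9) holds with $D=0$ and $Q(K)=P_K\{\tilde E\ne E(K)\}-2\gamma$. Taking $\mu$ to be a point mass shows that $Q\ge0$. Lemma 2 with $\varepsilon=\gamma$ gives the theorem.

Let $\sigma=1$ for the AND rule and $\sigma=-1$ for the OR rule. Consider a data matrix whose columns beyond the third are zero, and for which

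$$S_{11}=S_{22}=S_{33}=10\lambda,\quad S_{12}=6\lambda,\quad S_{13}=(1+\sigma/10)\lambda,\quad S_{23}=\sigma\lambda/5.$$

Near this matrix, the optimality conditions of the Lasso give the following selections.

- Nodes beyond the third neither select nor are selected.
- Node 2 selects only node 1.
- Node 3 selects only node 1 if $\sigma=1$, and nothing if $\sigma=-1$.
- Node 1 selects node 2, and selects node 3 exactly when $\varphi:=S_{13}-S_{23}(S_{12}-\lambda)/S_{22}-\lambda$ is positive.

At the chosen matrix $\varphi=0$. Near it, $\tilde E$ equals $G=\{\{1,2\}\}$ where $\varphi<0$, and $H=\{\{1,2\},\{1,3\}\}$ where $\varphi>0$. Since $n\ge3$, the values of $(\operatorname{diag}S,S_{12},S_{13},S_{23})$ taken in this neighbourhood contain an open set that meets $\{\varphi=0\}$.

Suppose that $\Delta(\mu)=0$. By continuity, $q_G\ge q_H$ where $\varphi<0$ and $q_H\ge q_G$ where $\varphi>0$, so $q_G=q_H$ on $\{\varphi=0\}$. Neither function involves $S_{23}$, and the equation $\varphi=0$ can be solved for $S_{23}$. Hence $q_G=q_H$ on an open set of values of $(\operatorname{diag}S,S_{12},S_{13})$.

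The function $q_G$ does not involve $S_{13}$. Differentiating twice in this variable gives

$$\int_{E(K)=H}K_{13}^2\,g_K(S)\,\mu(dK)=0.$$

Thus $\mu$ gives no mass to $H$, and $q_H\equiv0$. But $\tilde E=H$ on an open set, and $\max_Gq_G>0$ everywhere. So $\Delta(\mu)>0$, a contradiction. □

**Limitations.**

These results are statistical. The function $F$ need not be a sum over entries, and (2.3) involves a maximum over graphs, so convexity does not by itself yield a fast algorithm. We have not quantified $t$ in Theorems 1 and 2, or $\gamma$ in Theorem 3. We do not know whether the guarantee of Theorem 2 can be attained by a convex penalty with $t$ close to one, or by a penalty that can be evaluated in polynomial time.
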